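# Sharp Regret Bounds for Contextual Combinatorial GP Bandits with Group Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual combinatorial Gaussian process (GP) bandit with group constraints, a learner picks at most $K$ of $M$ arriving base arms in each of $T$ rounds. Elahi et al. (2023) bounded the regret of their algorithm TCGP-UCB by $\tilde O(\sqrt{\lambda^*KT\bar\gamma_T})$, where $\bar\gamma_T$ is an information gain and $\lambda^*$ can be as large as $K$. We replace this rate by
$$\Psi=KT\,\omega_{KT}+K\sum_{n<T}d_n .$$
Here $\omega_N$ is the largest posterior standard deviation that can be sustained over $N$ sequential observations, and $d_n$ is the $n$th Kolmogorov width of the kernel. We prove that both terms are necessary for every kernel. We also give a posterior sampling algorithm whose leading term has no $\log T$ factor. For $M\asymp K$ and large $T$, this determines the minimax Bayesian regret of every kernel up to constants. For continuous kernels of rank at least two on compact connected domains, it is $\Theta(\sigma\sqrt{KT\gamma_{KT}})$. For Matérn kernels whose smoothness differs from the dimension, we determine it for all $K$ and $T$.

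## 1 Introduction

Contextual combinatorial bandits with changing action sets model a learner that repeatedly selects a subset of the currently available base arms and observes their outcomes. Elahi et al. (2023) added group constraints to this model, motivated by privacy requirements in federated learning. Each base arm has two outcomes, drawn from a two-output GP. One determines the reward and the other enters the constraints.

The regret of their algorithm is controlled by the sum of the posterior standard deviations of the selected base arms. This sum is larger than in a sequential problem with $KT$ steps, because the $K$ arms of a round are chosen before any of their outcomes is seen. We determine its worst-case size up to an absolute constant. We then show that it is an obstacle for every algorithm.

### 1.1 Our contributions

**(i)** We prove a high-probability bound of order $\sqrt{\beta_T}\,\Psi$ for TCGP-UCB, with the algorithm and assumptions unchanged (Theorem 1). **(ii)** We show that $\Psi$ is the exact order of the worst-case sum of standard deviations, for every kernel and noise level (Theorem 2). **(iii)** We remove the $\log T$ factor from the leading term, in expectation, by posterior sampling (Theorem 3). **(iv)** We prove regret lower bounds under the GP prior for every kernel (Theorem 4) and obtain minimax rates with no logarithmic gap (Corollaries 1 and 2).

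### 1.2 Related Work

The bounds of Elahi et al. (2023), Nika et al. (2025) and Sandberg et al. (2025) for combinatorial GP bandits all carry the factor $\sqrt{\lambda^*}$. That a batch of size $K$ need only cost an additive term was shown for linear payoffs by Takemura et al. (2021), and for parallel kernel bandits by Takeno and Iwazaki (2026). The latter is the closest work to ours. Its additive term is $O(K\log^{D+1}K)$ for the squared exponential kernel in dimension $D$ and $\tilde O(K^{1+D/(2\nu)})$ for the Matérn-$\nu$ kernel. Following Iwazaki (2025), it also gives better bounds for noise-free observations. We show that the noise-free cost is all that batching adds, even when there is noise.

Table 1 compares the available bounds, using the sharp information gain rates of Janz et al. (2026).

**Table 1.** Bounds on the sum of posterior standard deviations, for fixed noise level.

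| Work | Order of the bound | Matérn, $\nu=3/2$, $D=3$, $K=T$ |
|---|---|---|
| Elahi et al.; Nika et al.; Sandberg et al. | $\sqrt{\lambda^*KT\gamma_{KT}}$, with $\lambda^*\le K$ | $T^2$ |
| Vakili et al. (2021) | $K\sqrt{T\gamma_T}$ | $T^{7/4}$ |
| Takeno and Iwazaki (2026) | $\sqrt{KT\gamma_{KT}}+\max\{n:n\le 6K\gamma_n+K\}$ | $T^2$ |
| This work (tight) | $KT\omega_{KT}+K\sum_{n<T}d_n$ | $T^{3/2}$ |

Scarlett (2018) proved a Bayesian lower bound for a fixed one-dimensional action set, and Sandberg et al. (2025) note the absence of general ones. Ma and Scarlett (2026) prove a general $\Omega(\sqrt{T\gamma_T/\log T})$ bound in a different model, with a fixed action set and a function of bounded RKHS norm. We know of no earlier lower bound for arbitrary kernels under the GP prior.

Several of our tools are borrowed. Lemma 1 is the eluder dimension argument of Russo and Van Roy (2013), in the episodic form of Osband and Van Roy (2014). Huang et al. (2021) relate that dimension to information gain. Comparing determinants with Kolmogorov widths follows DeVore et al. (2013) and Wenzel et al. (2023), and Janz et al. (2026) use a related low-rank approximation. Theorem 2(c) extends the tightness of the linear elliptical potential lemma shown by Li et al. (2019). The posterior sampling identity is due to Russo and Van Roy (2014), and Takeno et al. (2024) removed the $\log T$ factor for a fixed finite action set with $K=1$.

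## 2 Problem Formulation

We use the model of Elahi et al. (2023). The letters $c,C$ denote positive absolute constants.

### 2.1 Base Arms and Base Arm Outcomes

In round $t$, at most $M$ base arms arrive, and arm $m$ has a context $x_{t,m}\in\mathcal X$. Different arms may share a context. The learner selects a super arm $S_t$ from a given family $\mathcal S_t$ of sets of at most $K\le M$ arms. For each $m\in S_t$ it observes $\boldsymbol f(x_{t,m})$ plus independent $\mathcal N(0,\sigma^2I_2)$ noise, where $\sigma>0$.

The function $\boldsymbol f=(f_1,f_2)$ is a centered two-output GP with known covariance $(k_{ij})$ and $k_{jj}(x,x)\le1$. We write $\mu_{j,t-1}$ and $\sigma_{j,t-1}$ for the posterior mean and standard deviation of $f_j$ at the start of round $t$. The arrivals are fixed in advance.

### 2.2 Super Arm and Group Rewards

Round $t$ has a family $\mathcal G_t$ of disjoint groups of arms, with thresholds $\theta_{t,G}$. For a vector $y$ indexed by the available arms, the reward $u(S,y)$ depends on the coordinates in $S$. The group reward $v_G(S,y)$ depends on $G\cap S$ and the coordinates in it. Both functions are known. The realized rewards are functions of the observed outcomes whose means given $\boldsymbol f$ are $u(S,f_1)$ and $v_G(S,f_2)$. Let
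$$\mathcal S_t(y)=\{S\in\mathcal S_t: v_G(S,y)\ge\theta_{t,G}\text{ for all }G\in\mathcal G_t\}.$$

**Assumption 1.** The functions $u(S,\cdot)$ and $v_G(S,\cdot)$ are coordinatewise non-decreasing. They are Lipschitz in the $\ell_1$ norm, with constants $B'$ and $B$ respectively.

**Assumption 2.** Almost surely, $\mathcal S_t(f_2)\neq\emptyset$ for every $t$.

### 2.3 Regret

Let $\mathrm{opt}_t(y_1,y_2)=\max_{S\in\mathcal S_t(y_2)}u(S,y_1)$ and $\alpha\in(0,1]$. The group and super arm regrets are
$$R_g(T)=\sum_{t\le T}\sum_{G\in\mathcal G_t}[\theta_{t,G}-v_G(S_t,f_2)]_+,\qquad R_s(T)=\sum_{t\le T}\big(\alpha\,\mathrm{opt}_t(f_1,f_2)-u(S_t,f_1)\big).$$
For $\zeta\in(0,1)$, the total regret is $R(T)=\zeta R_g(T)+(1-\zeta)R_s(T)$.

### 2.4 Computation Oracle

We combine the group oracle and the super arm oracle into one deterministic map. If $\mathcal S_t(y_2)\ne\emptyset$, then $\mathrm{Oracle}_t(y_1,y_2)$ returns an $S\in\mathcal S_t(y_2)$ with $u(S,y_1)\ge\alpha\,\mathrm{opt}_t(y_1,y_2)$. Otherwise it returns any member of $\mathcal S_t$.

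### 2.5 Information Gain and Widths

Let $\kappa\not\equiv0$ be a scalar kernel with $\kappa(x,x)\le1$ and feature map $\phi$. After observations at a finite sequence $A=(a_i)$ with noise variance $\rho^2$, the posterior variance at $x$ is
$$P_\rho(x\mid A)^2=\min_w\Big\{\Big\|\phi(x)-\sum_iw_i\phi(a_i)\Big\|^2+\rho^2\|w\|_2^2\Big\}.\tag{1}$$
The information gain of $x_1,\dots,x_N$, with Gram matrix $\Gamma$, is
$$\tfrac12\log\det(I+\sigma^{-2}\Gamma)=\tfrac12\sum_{n\le N}\log\big(1+\sigma^{-2}P_\sigma(x_n\mid x_{<n})^2\big).\tag{2}$$
Its supremum over sequences of length $N$ is $\gamma_N$. For $\kappa=k_{jj}$, its maximum over the contexts of sequences $S_1\in\mathcal S_1,\dots,S_T\in\mathcal S_T$ is $\bar\gamma_{j,T}$. Define
$$\omega_N=\sup_{x_1,\dots,x_N}\ \min_{n\le N}P_\sigma(x_n\mid x_{<n}),\qquad d_n=\inf_{\dim V\le n}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),V),$$
where $V$ ranges over linear subspaces. With $\ell_n=\sqrt{\log(eMT/(Kn))}$, set
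$$\Psi=KT\omega_{KT}+K\sum_{n=1}^Td_{n-1},\qquad \Phi=\ell_T\,KT\omega_{KT}+K\sum_{n=1}^T\ell_nd_{n-1}.$$
Note that $\ell_T=\sqrt{\log(eM/K)}$ does not depend on $T$. We write $\Psi_j,\Phi_j$ when $\kappa=k_{jj}$.

## 3 Algorithm

**TCGP-UCB** (Elahi et al., 2023) sets $\beta_t=2\log(M\pi^2t^2/(3\delta))$ and plays $S_t=\mathrm{Oracle}_t(i_t,i'_t)$, where
$$i_t=\mu_{1,t-1}+\frac{\sqrt{\beta_t}}{1-\zeta}\,\sigma_{1,t-1},\qquad i'_t=\mu_{2,t-1}+\frac{\sqrt{\beta_t}}{\zeta}\,\sigma_{2,t-1}.$$

**TCGP-TS** is its posterior sampling counterpart. It needs none of $T$, $\delta$ or $\zeta$. In round $t$ it does the following.

1. Draw $(\tilde f_1,\tilde f_2)$ at the available contexts from the joint posterior.
2. Play $S_t=\mathrm{Oracle}_t(\tilde f_1,\tilde f_2)$.
3. Observe the outcomes and update the posterior.

## 4 Theoretical Analysis

We begin with the improved form of Theorem 1 of Elahi et al. (2023). All proofs are in the appendix.

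**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, TCGP-UCB satisfies, for all $T$,*
$$R_g(T)\le\frac{1+\zeta}{\zeta}B\sqrt{\beta_T}\,W_2,\qquad R_s(T)\le\frac{2-\zeta}{1-\zeta}B'\sqrt{\beta_T}\,W_1,$$
*and hence $R(T)\le2\sqrt{\beta_T}\,(BW_2+B'W_1)$, where*
$$W_j=\min\Big\{C\Psi_j,\ \sqrt{2K\bar\gamma_{j,T}\big(\sigma^2T+\min\{\lambda^*T,\ \sigma^2T+3\lambda^*\bar\gamma_{j,T}\}\big)}\Big\}.$$
*Here $\lambda^*$ is the largest eigenvalue of the posterior covariance matrix of either output on $S_t$, over $t\le T$.*

**Remark 1.** Keeping only the entry $\lambda^*T$ gives the original theorem, constants included. The entry $\sigma^2T+3\lambda^*\bar\gamma_{j,T}$ comes from a splitting argument like those of Takemura et al. (2021) and Takeno and Iwazaki (2026). The new bound is $C\Psi_j$. In computing it, $\mathcal X$ may be replaced by the set of contexts that actually arrive.

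Next we show that $\Psi$ cannot be improved, and relate it to the classical information gain. Let
$$\mathcal W=\sup\sum_{t\le T}\sum_{x\in A_t}P_\sigma(x\mid A_{<t}),$$
where the supremum is over batches $A_1,\dots,A_T$ of at most $K$ contexts each, and $A_{<t}$ is the concatenation of the earlier batches.

**Theorem 2.** *For every $\kappa,\sigma,K,T$ and $N$:*

*(a) $\Psi/2\le\mathcal W\le C\Psi$.*

*(b) $N\log(1+\omega_N^2/\sigma^2)\le2\gamma_N$.*

*(c) If $\mathcal X$ is connected and $\kappa$ is continuous, then for every $x_0\in\mathcal X$,*
$$N\omega_N^2/\sigma^2\ge\gamma_N-\tfrac12\log\big(1+N\kappa(x_0,x_0)/\sigma^2\big).$$

By (a), $\Psi$ is at most a constant times each bound in Table 1. Posterior sampling reduces the logarithmic factor.

**Theorem 3.** *For all $T$, TCGP-TS satisfies $\mathbb ER_g(T)\le CB\,\Phi_2$ and $\mathbb ER_s(T)\le CB'\,\Phi_1$.*

The following lower bounds hold even for policies that know the whole sequence of arrivals.

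**Theorem 4.** *Let $f_1,f_2$ be independent, let $\kappa=k_{11}$ be any kernel, and let $M\ge2K$. Let $\Lambda$ be one of:*

*(a) $KT\omega_{KT}$;*

*(b) $K\max_{n\le T}nd_{n-1}$;*

*(c) $K\sum_{n<T}d_n$, provided $\binom MK\ge2\lceil\log_2T\rceil+2$.*

*There is an instance with $\alpha=B'=1$ and no groups on which every policy has $\mathbb ER_s(T)\ge c\Lambda$ and $\mathbb P(R_s(T)\ge c\Lambda)\ge1/11$. In addition:*

*(d) If $d_1>0$, there is such an instance on which every policy has $\mathbb ER_s(T)\ge c_\kappa K\sqrt{\log(eT)}$, where $c_\kappa>0$ depends only on $\kappa$.*

The condition in (c) holds once $2^K\ge2\lceil\log_2T\rceil+2$, and it is unnecessary if $u$ may depend on the round. Under it, parts (a) and (c) show that for fixed $\zeta$, the bound on $R_s$ in Theorem 1 is optimal for every kernel up to a factor $O(\sqrt{\beta_T})$.

Let $R^*$ be the infimum over policies of the supremum over instances of $\mathbb ER(T)$. Here the outputs are independent with kernel $\kappa$, and we normalize $\alpha=B=B'=1$ and $\zeta=1/2$.

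**Corollary 1.** *Fix $\kappa,\sigma$ and $K$. For all sufficiently large $T$ and all $M\ge2K$,*
$$c\,KT\omega_{KT}\le R^*\le C\sqrt{\log(eM/K)}\;KT\omega_{KT}.$$
*If $\mathcal X$ is compact and connected, $\kappa$ is continuous and $d_1>0$, the same holds with $\sigma\sqrt{KT\gamma_{KT}}$ in place of $KT\omega_{KT}$.*

**Remark 2.** The factor $\sqrt{\log(eM/K)}$ is needed for some kernels. Take $\kappa(x,x')=\mathbf 1\{x=x'\}$ on an infinite set, so that $\omega_N=1$. Use additive rewards, and let each of $K$ slots offer $\lfloor M/K\rfloor$ new contexts per round. Every policy earns zero in expectation, while the optimum earns at least $cKT\sqrt{\log(eM/K)}$.

Finally, we give rates for standard kernels, uniformly in $K$ and $T$.

**Corollary 2.** *The following hold with constants depending only on $\sigma$ and, in 2 and 3, on the kernel.*

1. *For the linear kernel on the unit ball of $\mathbb R^D$ and $KT\ge D$,*
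$$\Psi\asymp\sqrt{DKT\log(1+KT/D)}+K\min\{D,T\}.$$
2. *For the squared exponential kernel on $[0,1]^D$, with $\mathcal L=\log(e^e+KT)$,*
$$\Psi\asymp\sqrt{KT\mathcal L^{D+1}/(\log\mathcal L)^D}+K.$$
3. *For the Matérn-$\nu$ kernel on $[0,1]^D$,*
$$\Psi\asymp(KT)^{\frac{\nu+D}{2\nu+D}}+K\sum_{n\le T}n^{-\nu/D}.$$
*If also $2K\le M=O(K)$, then*
$$R^*\asymp(KT)^{\frac{\nu+D}{2\nu+D}}+\begin{cases}KT^{1-\nu/D},&\nu<D,\\ K\sqrt{\log(eT)},&\nu>D.\end{cases}$$

## 5 Conclusion

The cost of learning in this model has two parts: that of $KT$ sequential noisy observations, and $K$ times that of $T$ noise-free ones. TCGP-UCB attains their sum up to $\sqrt{\beta_T}$. TCGP-TS attains it up to a constant when $M\asymp K$ and $T$ is large.

For general kernels, a gap of at most $\ell_1$ remains on the second term. The lower bounds concern super arm regret with independent outputs, and parts (a)–(c) use nonlinear rewards. They do not exclude smaller regret for additive rewards on particular kernels, or a smaller bound on group regret alone.

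## Appendix A: Table of Notation

| Symbol | Explanation |
|---|---|
| $s$-independent sequence | A sequence with $P_s(x_i\mid x_{<i})>s$ for every $i$ |
| $E(s)$ | Supremum of the lengths of $s$-independent sequences, possibly infinite |
| $e_n$ | $\sup\{s>0:E(s)\ge n\}$, with $\sup\emptyset=0$ |
| $L(s)$ | $\lceil\sigma^2/s^2\rceil$ |
| $H(s)$ | Given batches $A_1,\dots,A_T$, the number of entries $x\in A_t$, over all $t$, with $P_\sigma(x\mid A_{<t})>s$ |

## Appendix B: Proofs

### B.1 Auxiliary Proofs

We use four elementary facts.

**(F1)** By (1), $P_\rho(x\mid A)$ is non-increasing in $A$ and non-decreasing in $\rho$, and $P_\rho/\rho$ is non-increasing in $\rho$. In particular, $E$ is non-increasing.

**(F2)** Taking $L$ observations of a point at noise level $\sigma$ is equivalent to taking one at level $\sigma/\sqrt L$. Each observation of $x$ increases $P_\sigma(x\mid\cdot)^{-2}$ by $\sigma^{-2}$.

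**(F3)** For every $\eta\in(0,1)$ there is a sequence with $P_0(x_n\mid x_{<n})\ge\eta d_{n-1}$ for all $n$. Indeed, the earlier features span a space of dimension at most $n-1$. Consequently $\omega_n\ge d_{n-1}$, and $E(s)\ge n$ whenever $s<d_{n-1}$.

**(F4)** If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of the Gram matrix of $n$ contexts, then $\sum_{i>m}\lambda_i\le nd_m^2$. This holds because the left side equals $\min_{\dim V\le m}\sum_i\operatorname{dist}(\phi(x_i),V)^2$.

We first count the entries with large standard deviation.

**Lemma 1.** *For batches of size at most $K$ and any $s>0$, we have $H(s)\le(K+L(s)-1)E(s)$.*

*Proof.* Write $L=L(s)$. We distribute the counted entries, round by round, among $K+L-1$ initially empty lists. Say that a list $A$ *covers* $x$ if $P_s(x\mid A)\le s$.

Suppose that $L$ lists cover $x$ at the start of round $t$. Let $w^{(1)},\dots,w^{(L)}$ be the corresponding minimizers in (1). They have disjoint supports in $A_{<t}$, so their average $w$ satisfies
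$$\sigma^2\|w\|^2=\frac{\sigma^2}{L^2}\sum_l\|w^{(l)}\|^2\le\frac1L\sum_ls^2\|w^{(l)}\|^2.$$
The squared residual in (1) is convex in $w$. It follows that $P_\sigma(x\mid A_{<t})\le s$.

Each counted entry of $A_t$ is therefore left uncovered by at least $K$ lists. There are at most $K$ such entries, so we can append them to distinct lists that do not cover them. Every list remains $s$-independent, and so has length at most $E(s)$. ∎

Next we control the part of this count that is due to noise.

**Lemma 2.** *Let $N=KT$ and $s_*=\sqrt3\,\omega_N$. If $s_*\le\sigma$, then $E(s_*)\le Ns_*^2/\sigma^2$. In all cases, $H(s)\le q_1(s)+q_2(s)$ for every $s>0$, where*
$$q_1(s)=N\min\{1,s_*^2/s^2\},\qquad q_2(s)=K\min\{T,E(s)\}.$$

*Proof.* Suppose $s_*\le\sigma$ and let $L=L(s_*)$. Then $L-1<\sigma^2/s_*^2$ and $\sigma/\sqrt L\ge s_*/\sqrt2$. Take an $s_*$-independent sequence $x_1,\dots,x_n$ and repeat each term $L$ times consecutively. By (F1) and (F2), the standard deviation of $x_i$ before its first copy is
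$$P_{\sigma/\sqrt L}(x_i\mid x_{<i})\ge P_{s_*}(x_i\mid x_{<i})/\sqrt2>s_*/\sqrt2 .$$
Before any of its copies, the inverse variance is thus less than $2/s_*^2+(L-1)/\sigma^2<3/s_*^2$. All $nL$ standard deviations exceed $\omega_N$, so $nL<N$. This proves the first claim.

For $s<s_*$ we have $H(s)\le N=q_1(s)$. For $s\ge\sigma$ we have $L(s)=1$, so Lemma 1 gives $H(s)\le KE(s)$. For $s_*\le s<\sigma$,
$$(L(s)-1)E(s)\le\frac{\sigma^2}{s^2}E(s_*)\le q_1(s),$$
so $H(s)\le q_1(s)+KE(s)$. Combining these bounds with $H(s)\le KT$ proves the second claim. ∎

The remaining part is controlled by the widths, with no logarithmic loss.

**Lemma 3.** *We have $e_n\le C\big(\frac1n\sum_{m<n}\sqrt{d_m}\big)^2$. Consequently, for all weights $b_1\ge\dots\ge b_T\ge0$,*
$$\sum_{n\le T}b_ne_n\le C\sum_{n\le T}b_nd_{n-1}.$$

*Proof.* Take an $s$-independent sequence of length $n$, with Gram eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. By (F4) with $m=\lfloor i/2\rfloor$, we have $\lambda_i\le(2n/i)\,d_{\lfloor i/2\rfloor}^2$. Apply (2) at noise level $s$, then $\log(1+y)\le8y^{1/8}$, then the Cauchy–Schwarz inequality:
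$$n\log2<\sum_{i\le n}\log\Big(1+\frac{\lambda_i}{s^2}\Big)\le\frac8{s^{1/4}}\sum_{i\le n}\Big(\frac{2n}i\Big)^{1/8}d_{\lfloor i/2\rfloor}^{1/4}\le\frac8{s^{1/4}}\,(2n)^{1/2}\Big(2\sum_{m<n}\sqrt{d_m}\Big)^{1/2}.$$
The last step uses $\sum_{i\le n}(2n/i)^{1/4}\le2n$. Solving for $s$ gives the first claim.

Hardy's inequality states that $\sum_{n\le T'}(\frac1n\sum_{m<n}a_m)^2\le4\sum_{m<T'}a_m^2$. With $a_m=\sqrt{d_m}$ it gives $\sum_{n\le T'}e_n\le C\sum_{n\le T'}d_{n-1}$ for every $T'$. Multiply by $b_{T'}-b_{T'+1}\ge0$, where $b_{T+1}=0$, and sum over $T'\le T$. ∎

The next lemma is used for posterior sampling. Recall that a standard normal $Z$ satisfies
$$\mathbb P(|Z|>y)\le e^{-y^2/2}\qquad(y\ge0).\tag{3}$$

**Lemma 4.** *Let $Z_1,\dots,Z_J$ satisfy (3), with arbitrary dependence. Let $I$ be a random set of indices with $|I|\le q\le J$. Then $\mathbb E\sum_{i\in I}|Z_i|\le2F(q)$, where $F(q)=q\sqrt{\log(eJ/q)}$ and $F(0)=0$.*

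*Proof.* Let $q>0$ and $h=\sqrt{2\log(eJ/q)}$. The sum is at most $qh+\sum_{i\le J}[|Z_i|-h]_+$. By (3), each positive part has mean at most $e^{-h^2/2}/h\le q/(eJ)$. Finally, $qh+q/e\le2F(q)$. ∎

The last lemma turns posterior uncertainty into regret. For $\varepsilon>0$, define
$$h_\varepsilon^\pm(y)=\tfrac12\big(y\pm\varepsilon\sin(y/\varepsilon)\big).$$
Both functions have derivative in $[0,1]$, so sums of them over the selected arms satisfy Assumption 1 with $B'=1$. They are also valid mean rewards: if $r\sim\mathcal N(y,\sigma^2)$, then $\frac12\big(r\pm\varepsilon e^{\sigma^2/(2\varepsilon^2)}\sin(r/\varepsilon)\big)$ has mean $h^\pm_\varepsilon(y)$.

**Lemma 5.** *Let $Y$ be Gaussian with standard deviation at least $2\varepsilon$, and let the sign $\xi$ be independent of $Y$. Then $\max_\pm h_\varepsilon^\pm(Y)-h_\varepsilon^\xi(Y)$ lies in $[0,\varepsilon]$ and has mean at least $\varepsilon/6$.*

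*Proof.* The quantity equals $\frac\varepsilon2\big(|\sin(Y/\varepsilon)|-\xi\sin(Y/\varepsilon)\big)$. The Gaussian characteristic function gives
$$|\mathbb E\sin(Y/\varepsilon)|\le e^{-2},\qquad \mathbb E|\sin(Y/\varepsilon)|\ge\mathbb E\sin^2(Y/\varepsilon)\ge\tfrac12(1-e^{-8}).$$
The claim follows since $\frac12(1-e^{-8})-e^{-2}>\frac13$. ∎

### B.2 Proof of Theorem 1

By (3) and a union bound, with probability at least $1-2M\sum_te^{-\beta_t/2}=1-\delta$, we have $|f_j-\mu_{j,t-1}|\le\sqrt{\beta_t}\,\sigma_{j,t-1}$ for both outputs, all rounds and all available arms. We work on this event.

Then $f_1\le i_t$ and $f_2\le i'_t$. By monotonicity, $\emptyset\ne\mathcal S_t(f_2)\subseteq\mathcal S_t(i'_t)$. Hence
$$\alpha\,\mathrm{opt}_t(f_1,f_2)\le u(S_t,i_t),\qquad\theta_{t,G}\le v_G(S_t,i'_t)\quad\text{for all }G\in\mathcal G_t .$$
We also have
$$i_t-f_1\le\frac{2-\zeta}{1-\zeta}\sqrt{\beta_t}\,\sigma_{1,t-1},\qquad i'_t-f_2\le\frac{1+\zeta}\zeta\sqrt{\beta_t}\,\sigma_{2,t-1}.$$
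This reduction follows Elahi et al. (2023). By Lipschitz continuity and disjointness of the groups, it remains to show that
$$V_j:=\sum_{t\le T}\sum_{m\in S_t}\sigma_{j,t-1}(x_{t,m})\le W_j .$$

*The bound $C\Psi_j$.* For any batches, Lemmas 2 and 3 give
$$\sum_t\sum_{x\in A_t}P_\sigma(x\mid A_{<t})=\int_0^\infty H(s)\,ds\le2\sqrt3\,KT\omega_{KT}+K\sum_{n\le T}e_n\le C\Psi.\tag{4}$$
Take $\kappa=k_{jj}$ and let $A_t$ list the contexts of $S_t$. Discarding the observations of the other output can only increase posterior covariances. Thus $\sigma_{j,t-1}(x)\le P_\sigma(x\mid A_{<t})$, and $V_j\le C\Psi_j$.

*The second bound.* Let $\Sigma_t$ be the posterior covariance matrix of $f_j$ on $S_t$. Let $\bar\lambda_t$ be its largest eigenvalue and $g_t=\frac12\log\det(I+\sigma^{-2}\Sigma_t)$. Discarding the other output and using the chain rule gives $\sum_tg_t\le\bar\gamma_{j,T}$.

Since $\log(1+y)\ge y/(1+y)$, we have $\operatorname{tr}\Sigma_t\le2(\sigma^2+\bar\lambda_t)g_t$. Two applications of the Cauchy–Schwarz inequality give
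$$V_j\le\sum_t\sqrt{K\operatorname{tr}\Sigma_t}\le\sqrt{2K\bar\gamma_{j,T}\Big(\sigma^2T+\sum_t\bar\lambda_t\Big)}.$$
A round with $\bar\lambda_t>\sigma^2$ has $g_t>\frac12\log2>\frac13$, so there are at most $3\bar\gamma_{j,T}$ such rounds. Therefore $\sum_t\bar\lambda_t\le\min\{\lambda^*T,\ \sigma^2T+3\lambda^*\bar\gamma_{j,T}\}$. ∎

### B.3 Proof of Theorem 2

(a) The upper bound is (4). Cutting a sequence of length $KT$ into $T$ batches can only increase its standard deviations, so $\mathcal W\ge KT\omega_{KT}$. Next, let $A_t$ consist of $K$ copies of the point $x_t$ from (F3). Since $P_\sigma\ge P_0$, letting $\eta\to1$ gives $\mathcal W\ge K\sum_{n<T}d_n$. Average the two inequalities.

(b) This is immediate from (2).

(c) Fix $s>\omega_N$. Starting from the empty sequence, build $A$ in two phases.

1. Append $x_0$ as long as $P_\sigma(x_0\mid A)\ge s$.
2. As long as $\sup_xP_\sigma(x\mid A)>s$, append a point $x$ with $P_\sigma(x\mid A)=s$.

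The point in the second phase exists because $P_\sigma(\cdot\mid A)$ is continuous on a connected set and is below $s$ at $x_0$.

Every appended point has standard deviation at least $s>\omega_N$. The process therefore stops with $|A|<N$ and $\sup_xP_\sigma(x\mid A)\le s$.

By (2), the first phase gains at most $\frac12\log(1+N\kappa(x_0,x_0)/\sigma^2)$ information, and the second at most $Ns^2/(2\sigma^2)$. Appending any $N$ further points gains at most another $Ns^2/(2\sigma^2)$. The information gain of the whole sequence is at least that of these last $N$ points alone. Hence
$$\gamma_N\le\tfrac12\log\big(1+N\kappa(x_0,x_0)/\sigma^2\big)+Ns^2/\sigma^2 .$$
Let $s\downarrow\omega_N$. ∎

### B.4 Proof of Theorem 3

Given the history, the sample $\tilde{\boldsymbol f}$ of round $t$ and the true values $\boldsymbol f$ at the available contexts are independent and identically distributed. Thus $\mathcal S_t(\tilde f_2)\ne\emptyset$ almost surely, and
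$$\alpha\,\mathbb E\,\mathrm{opt}_t(f_1,f_2)=\alpha\,\mathbb E\,\mathrm{opt}_t(\tilde f_1,\tilde f_2)\le\mathbb E\,u(S_t,\tilde f_1),\qquad\theta_{t,G}\le v_G(S_t,\tilde f_2).$$
By Lipschitz continuity and disjointness, $\mathbb ER_s(T)\le B'\Delta_1$ and $\mathbb ER_g(T)\le B\Delta_2$, where
$$\Delta_j=\mathbb E\sum_{t\le T}\sum_{m\in S_t}|\tilde f_j(x_{t,m})-f_j(x_{t,m})|.$$

Fix $j$, take $\kappa=k_{jj}$, and let $A_t$ list the contexts of $S_t$. For every available arm, write the difference as $\sqrt2\,\sigma_{j,t-1}(x_{t,m})Z_{t,m}$. Set $Z_{t,m}=0$ if the variance vanishes or the arm is absent. These $J=MT$ variables satisfy (3).

Let $I(s)=\{(t,m):m\in S_t,\ P_\sigma(x_{t,m}\mid A_{<t})>s\}$. By Lemma 2, and since $q_2(s)$ is an integer, $I(s)$ splits into two sets of sizes at most $q_1(s)$ and $q_2(s)$. These bounds are deterministic and at most $J$. Lemma 4 gives
$$\Delta_j\le\sqrt2\int_0^\infty\mathbb E\sum_{(t,m)\in I(s)}|Z_{t,m}|\,ds\le2\sqrt2\int_0^\infty\big(F(q_1(s))+F(q_2(s))\big)\,ds.$$

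For the first term, put $N=KT$. Then $\log(eJ/q_1)\le\ell_T^2\,(1+\log(N/q_1))$, so
$$\int_0^\infty F(q_1(s))\,ds\le\ell_TNs_*\Big(1+\int_1^\infty\frac{\sqrt{1+2\log y}}{y^2}\,dy\Big)\le C\ell_TN\omega_N .$$

For the second term, $F(Kn)=Kn\ell_n\le K\sum_{i\le n}\ell_i$ for $1\le n\le T$. By Lemma 3,
$$\int_0^\infty F(q_2(s))\,ds\le K\sum_{n\le T}\ell_ne_n\le CK\sum_{n\le T}\ell_nd_{n-1}.$$
Hence $\Delta_j\le C\Phi_j$. ∎

### B.5 Proof of Theorem 4

In (a)–(c), all super arms of a round reveal outcomes at the same contexts. The realized reward is a function of these outcomes, and the second output is independent of the first. The posterior of $f_1(x)$ is therefore Gaussian with standard deviation $P_\sigma(x\mid A_{<t})$, for fixed batches $A_t$. Given the history, the learner's choice is independent of $f_1$, so Lemma 5 applies conditionally.

In each case we find $Q\ge c\Lambda$ with
$$0\le R_s(T)\le Q,\qquad\mathbb ER_s(T)\ge Q/6.\tag{5}$$
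This suffices, because $p=\mathbb P(R_s(T)\ge Q/12)$ then satisfies $1/6\le p+(1-p)/12$, which gives $p\ge1/11$.

(a) Let $\varepsilon=\omega_{KT}/4$. Choose $x_1,\dots,x_{KT}$ with $P_\sigma(x_n\mid x_{<n})\ge2\varepsilon$ for all $n$. In round $t$, for each $k\le K$, arms $2k-1$ and $2k$ both have context $x_{(t-1)K+k}$. A super arm consists of one arm from each pair. Its reward is the sum of $h^+_\varepsilon(y_m)$ over its even arms and $h^-_\varepsilon(y_m)$ over its odd arms.

By (F1), every offered context has posterior standard deviation at least $2\varepsilon$. The regret is a sum of $KT$ terms of the form in Lemma 5. Thus (5) holds with $Q=KT\varepsilon$.

(b) Take the sequence from (F3) with $\eta=1/2$. In round $t$, give all arms the context $x_t$. Its posterior standard deviation is at least $d_{t-1}/2$.

Let $n$ attain the maximum in $\Lambda$ and put $\varepsilon=d_{n-1}/4$. In rounds $t\le n$, offer two distinct $K$-sets $S^\pm$ with $u(S^\pm,y)=\sum_{m\in S^\pm}h_\varepsilon^\pm(y_m)$. In later rounds, offer only $S^+$. Then (5) holds with $Q=Kn\varepsilon$.

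(c) Use the contexts of (b). For $0\le l\le\lceil\log_2T\rceil$, let $\varepsilon_l=2^{-l}d_0/4$. Choose $K$-sets $S_l^\pm\subseteq\{1,\dots,M\}$, all distinct, and set $u(S_l^\pm,y)=\sum_{m\in S_l^\pm}h^\pm_{\varepsilon_l}(y_m)$.

If $d_{t-1}\ge d_0/T$, there is an $l$ in this range with $d_{t-1}/8<\varepsilon_l\le d_{t-1}/4$. Offer $S_l^+$ and $S_l^-$ in round $t$. In the other rounds, offer a single super arm.

Those other rounds contribute at most $d_0$ to $\sum_td_{t-1}$, while round 1 contributes $d_0$. Hence (5) holds with some $Q\ge\frac K{16}\sum_{n<T}d_n$. If $u$ may depend on the round, the same two sets serve for every $l$.

(d) Since $d_1>0$, there are contexts $x,x'$ with $\tau=P_0(x'\mid x)>0$. Let $z=\sqrt{\log(eT)}\ge1$. In every round, offer two super arms. The first consists of $K$ arms with context $x$ and has constant reward $K\tau z$. The second consists of $K$ arms with context $x'$ and has additive reward.

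Given $f_1(x)$, the value $Y=f_1(x')$ is $\mathcal N(\mu,\tau^2)$. Here $\mu$ is a centered Gaussian variable, possibly identically zero. The event $\{0\le\mu\le\tau/2\}$ thus has positive probability, depending only on $\kappa$. Condition on a value of $f_1(x)$ in this event.

Until the second super arm is first played, the learner sees outcomes only at $x$. The event that it is ever played is therefore conditionally independent of $Y$. If it is played, the regret is at least $K[\tau z-Y]_+$, whose mean is at least $K\tau z/2$. If it is never played, the regret is $KT[Y-\tau z]_+$. With $Z$ standard normal and $T=e^{z^2-1}$, the mean of this is at least
$$KT\tau\,\mathbb P(Z\ge z+1)\ge\frac{KT\tau}{\sqrt{2\pi}}e^{-(z+2)^2/2}=\frac{K\tau}{\sqrt{2\pi}}e^{z^2/2-2z-3}\ge cK\tau z .$$
The regret is nonnegative outside the conditioning event, so the claim follows. ∎

### B.6 Proof of Corollary 1

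The lower bound is Theorem 4(a). For the upper bound, write $\omega=\omega_{KT}$ and let $n_*$ be the number of $n\le T$ with $d_{n-1}>\sqrt3\,\omega$. We have $\ell_n\le\ell_T\sqrt{\log(eT/n)}\le\sqrt2\,\ell_T(T/n)^{1/4}$ and $d_n\le1$. Hence
$$\sum_{n\le T}\ell_nd_{n-1}\le2\ell_T\big(\sqrt3\,T\omega+n_*^{3/4}T^{1/4}\big).$$
By Theorem 3, it suffices to show that $n_*^{3/4}T^{1/4}=o(T\omega)$. The sequence $\omega_N$ is non-increasing, so there are two cases.

- If its limit is positive, then $n_*$ stays bounded, because $d_{n-1}\le\omega_n$ by (F3).
- If its limit is zero, then (F3) and Lemma 2 give $n_*\le E(\sqrt3\,\omega)\le3KT\omega^2/\sigma^2$ for large $T$. Thus $n_*^{3/4}T^{1/4}=O(T\omega^{3/2})$.

This proves the first statement.

Under the additional hypotheses, $\phi(\mathcal X)$ is compact, so $d_n\to0$. By Lemma 3, $e_n\to0$, and so $E(s)<\infty$ for all $s>0$. Lemma 1 with batches of size one gives $N\le L(s)E(s)$ whenever $s<\omega_N$. Hence $\omega_N\to0$, and Theorem 2(b) gives $N\omega_N^2\le4\sigma^2\gamma_N$ for large $N$.

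Since $d_1>0$, two contexts have linearly independent features. Splitting $N$ observations evenly between them shows that $\gamma_N\ge\log N-O(1)$. Theorem 2(c) then gives $N\omega_N^2\ge\sigma^2\gamma_N/3$ for large $N$. ∎

### B.7 Proof of Corollary 2

For the linear kernel and $N\ge D$, we have $\gamma_N\asymp D\log(1+N/D)$. The upper bound follows from the AM–GM inequality, and the lower bound from repeating each basis vector $\lfloor N/D\rfloor$ times.

Janz et al. (2026, Table 1) prove that $\gamma_N\asymp N^{D/(2\nu+D)}$ for the Matérn kernel. For the squared exponential kernel they prove $\gamma_N\asymp\mathcal L^{D+1}/(\log\mathcal L)^D$, with $\mathcal L=\log(e^e+N)$. Changing the fixed noise level changes $\gamma_N$ by at most a constant factor.

In all three cases $N\omega_N\asymp\sqrt{N\gamma_N}$. The upper bound follows from Theorem 2(b) and $\omega_N\le1$. The lower bound follows from Theorem 2(c). For the linear kernel, take $x_0=0$. For the other two, use $\gamma_N/\log N\to\infty$, and $\omega_N>0$ for the finitely many remaining $N$.

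It remains to estimate the widths. For the linear kernel, $d_n=1$ for $n<D$ and $d_n=0$ otherwise. For the others we use two known results on stationary kernels with spectral density $\hat\kappa$.

- If $\hat\kappa(\xi)\lesssim(1+\|\xi\|^2)^{-\nu-D/2}$, the uniform grid $A$ with $(m+1)^D$ points has $\sup_xP_0(x\mid A)\lesssim m^{-\nu}$ (Janz et al., 2026, Propositions 4–6).
- If $\hat\kappa(\xi)\gtrsim(1+\|\xi\|^2)^{-\nu-D/2}$, points at mutual distance at least $h$, where $h\le1$, have a Gram matrix with smallest eigenvalue $\gtrsim h^{2\nu}$ (Wendland, 2005, Theorem 12.3).

The first gives $d_{n-1}\lesssim n^{-\nu/D}$. It applies to the squared exponential kernel with every $\nu$, so $\sum_nd_n<\infty$ in that case. For the Matérn kernel, apply the second result and (F4) to $2n$ points with $h\asymp n^{-1/D}$. This gives $2nd_n^2\gtrsim n\cdot n^{-2\nu/D}$, so $d_{n-1}\asymp n^{-\nu/D}$. The three formulas for $\Psi$ follow.

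Finally, let $M=O(K)$. Then $\sum_{n\le T}\ell_nn^{-\nu/D}$ is $O(T^{1-\nu/D})$ for $\nu<D$ and $O(\sqrt{\log(eT)})$ for $\nu>D$. Theorem 3 gives the upper bound on $R^*$. The lower bound follows from Theorem 4(a), together with part (b) when $\nu<D$ and part (d) when $\nu>D$. ∎
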